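# Discontinuous odd-lag correlations in stationary parallel dynamics of the Ising spin glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under parallel updates, the auto-covariance of an Ising network is usually found to be small at odd time differences. We examine this property in the stationary state of the infinite-range model with symmetric Gaussian couplings, centred Gaussian (possibly zero) external fields and a uniform self-coupling $\lambda$. Let the system size diverge first and $\lambda$ then tend to zero. We prove that the overlap of two configurations separated by any fixed odd number of steps converges to the largest overlap of the Parisi solution if $\lambda>0$, and to the smallest if $\lambda<0$. In zero field these limits are $\pm q_{\rm EA}$, the Edwards–Anderson parameter. The odd-lag auto-covariance vanishes in these limits exactly when the Sherrington–Kirkpatrick model is replica symmetric. The mean square of the two-site correlations is also obtained. The typical overlap at exactly $\lambda=0$ in the glass phase remains open.

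## I. Introduction

Mean field theories of parallel Ising dynamics are simplest for fully asymmetric networks, where correlations between different times can be neglected [1]. For symmetric networks these correlations matter, and several schemes incorporate them [2,3].

In the generalized mean field method of Mahmoudi and Saad [2], the one-step auto-covariance $C_i(t-1,t)$ requires an equation of its own. Working with $J_{ii}=0$ over ten time steps, they find it small, in contrast to its values at even time differences, and attribute this to the parallel update. A separation of even and odd times is also familiar from transient calculations at zero temperature [4]. We ask whether this smallness survives in the stationary state, and whether it depends on setting $J_{ii}$ exactly to zero.

For symmetric Gaussian couplings and centred Gaussian fields, we show that it survives an infinitesimal self-coupling precisely when replica symmetry holds. Otherwise $J_{ii}=0$ is a point of first-order transition. On its two sides, the overlap at every fixed odd lag equals one of the two extreme overlaps of the Parisi solution. A single update of one stationary run therefore measures the Edwards–Anderson parameter, at any positive temperature.

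The stationary law is that of the Little model [5]. Replica and numerical studies suggested that this model shares the Sherrington–Kirkpatrick (SK) free energy [6], and self-couplings are known to control two-cycles in its Hopfield version [7]. The model is non-convex. Free energies of non-convex spin glasses have recently been identified, with a reduction to one species for balanced multi-species models [8] and a variational formula for vector spins [9]. Here the free energy is only an intermediate step. We must also locate all extreme values of the one-step overlap that attain it, and then treat longer lags, which it does not describe.

The closest precedent for our answer concerns two real replicas of the SK model, where a weak coupling selects the extreme overlaps [10]. We borrow the interpolation bounds developed for that setting [11,12]. They are transferred to parallel dynamics through Royen's proof of the Gaussian correlation inequality [13].

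Section II defines the model. Section III compares it with a convex one, and Sec. IV treats successive configurations. Section V reaches longer lags by a cavity argument. The theorems are stated and proved in Sec. VI, and Sec. VII concludes.

## II. Model

Let $J_{ij}=J_{ji}$, $i<j$, be independent $\mathcal N(0,1/N)$ variables. Let $\theta_i$ be independent $\mathcal N(0,\kappa^2)$ variables, with $\kappa\ge0$, and let $\beta>0$. All spins are updated simultaneously and independently according to

$$
\Pr[\sigma_i(t)=\pm1\mid\sigma(t-1)]=\frac{e^{\pm h_i(t)}}{2\cosh h_i(t)},\qquad
h_i(t)=\beta\sum_{j\ne i}J_{ij}\sigma_j(t-1)+\lambda\sigma_i(t-1)+\theta_i .
$$

Thus $\lambda=\beta J_{ii}$. The chain is reversible [5], since the stationary weight of a pair $(\sigma,\tau)=(\sigma(0),\sigma(1))$ is

$$
\exp\Big[\beta\sum_{i\ne j}J_{ij}\sigma_i\tau_j+\lambda\,\sigma\cdot\tau+\theta\cdot(\sigma+\tau)\Big]. \tag{1}
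$$

Brackets denote averages over the stationary trajectory, and $\mathbb E$ averages the remaining randomness. With $m_i=\langle\sigma_i(0)\rangle$, the observables are

$$
c_L=\frac{\sigma(0)\cdot\sigma(L)}N,\qquad M_{ij}(L)=\langle\sigma_i(0)\sigma_j(L)\rangle,\qquad C(L)=\frac1N\sum_i\mathbb E\,[M_{ii}(L)-m_i^2].
$$

We abbreviate $c=c_1$. The notation $\operatorname{Lim}_\pm X=x$ means $\lim_{\lambda\to0^\pm}\limsup_{N\to\infty}|X-x|=0$. Constants $K$ do not depend on $N$ or $\lambda$. All restricted log-partition functions below concentrate on the scale $\sqrt N$ by Gaussian concentration, and we use this without further comment.

The reference system is the SK model with weight $\exp[\beta\sum_{i<j}J_{ij}\sigma_i\sigma_j+\theta\cdot\sigma]$. For the distribution function $\zeta$ of a probability measure on $[0,1]$, define

$$
\Phi_s=-\frac{\beta^2}2\big(\Phi_{xx}+\zeta(s)\Phi_x^2\big),\qquad\Phi(1,x)=\log2\cosh x, \tag{2}
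$$

$$
dX_s=\beta^2\zeta(s)\Phi_x(s,X_s)\,ds+\beta\,dB_s,\qquad X_0=\theta\sim\mathcal N(0,\kappa^2),\qquad\Gamma(s)=\mathbb E\,\Phi_x(s,X_s)^2 .
$$

The function $\Phi$ is even and strictly convex in $x$, with $|\Phi_x|<1$. Together with its $x$-derivatives, it depends continuously on $\zeta\in L^1$ [14]. We use three established facts.

**(P1)** The limit of $N^{-1}\mathbb E\log Z_{\rm SK}$ is
$$P=\min_\zeta\Big[\mathbb E\Phi(0,\theta)-\frac{\beta^2}2\int_0^1s\zeta(s)\,ds\Big].$$
The minimizing measure $\mu$ is unique [11,15,16]. Unless stated otherwise, $\zeta$ now refers to $\mu$.

**(P2)** One has $\Gamma'(s)=\beta^2\mathbb E\Phi_{xx}(s,X_s)^2$. On $\operatorname{supp}\mu$, $\Gamma(s)=s$ and $\Gamma'(s)\le1$ [12,14,17].

**(P3)** In a mixed model with covariance $N\sum_{p\ge1}\beta_p^2R^p$, where $R$ is the overlap, the limiting free energy has derivative $\beta_p(1-\int s^pd\mu)$ in $\beta_p$. Hence $\mathbb E\langle R^p\rangle\to\int s^pd\mu$ if $\beta_p\neq0$ [15]. The term $p=1$ is the Gaussian field.

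Put $\mathcal S=\operatorname{supp}\mu$ if $\kappa>0$, and $\mathcal S=\operatorname{supp}\mu\cup(-\operatorname{supp}\mu)$ if $\kappa=0$. Define

$$
q_+=\max\mathcal S=q_{\rm EA},\qquad q_-=\min\mathcal S,\qquad\bar q=\int s\,d\mu .
$$

By (P2), $q_+<1$. If $\kappa>0$, then $\Gamma(0)>0$ and so $q_->0$.

## III. Infinite-range model

Write $u=(\sigma+\tau)/2$ and $v=(\sigma-\tau)/2$. Exactly one of $u_i,v_i$ is non-zero at each site. Moreover $|u|^2=NS_+$ and $|v|^2=NS_-$, where $S_\pm=(1\pm c)/2$.

Let $J'$ be a copy of $J$ whose entries have correlation $\rho\in[-1,1]$ with the corresponding entries of $J$. For $b\in(0,1]$ and a non-negative weight $w(c)$, not identically zero, set

$$
F_{\rho,b}[w]=\mathbb E\log\sum_{\sigma,\tau}w(c)\exp\Big[2\beta\sum_{i<j}\big(J_{ij}u_iu_j+bJ'_{ij}v_iv_j\big)+2\theta\cdot u\Big].
$$

A condition in square brackets stands for its indicator, and $[c]$ fixes one value of the overlap. At $b=1$ there are three cases of interest:

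- $\rho=-1$ with $w=e^{N\lambda c}$ is the stationary pair (1).
- $\rho=1$ describes two replicas of one SK model.
- $\rho=0$ has a covariance that is convex in the overlaps.

In each of these Gibbs measures, let $U_{ij}=\langle u_iu_j\rangle$ and $V_{ij}=\langle v_iv_j\rangle$.

**Proposition 1.** *For all $N,b,w$ and $\rho$,*

$$
F_{\rho,b}[w]\le F_{0,b}[w],\qquad F_{-1,b}[w]\ge F_{1,b}[w]-\beta^2 .
$$

*For $\rho=-1$ one also has $-N/4\le\sum_{i\ne j}\mathbb E\,U_{ij}V_{ij}\le0$.*

*Proof.* Temporarily give each pair $(J_{ij},J'_{ij})$ its own correlation $\rho_{ij}$. Gaussian integration by parts and $u_iv_i=0$ give

$$
\frac{\partial F}{\partial\rho_{ij}}=-\frac{4\beta^2b}N\,\mathbb E\,U_{ij}V_{ij}. \tag{3}
$$

The matrices $U,V$ are positive semidefinite, so $\operatorname{tr}UV\ge0$. Since $U_{ii}+V_{ii}=1$, it follows that $\sum_{i\ne j}U_{ij}V_{ij}\ge-N/4$. Therefore $\partial_\rho F\le\beta^2/2$, which proves the second inequality.

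Royen's proof [13] establishes the following monotonicity. Multiply the cross-covariance of a centred Gaussian pair $(X,Y)$ by $a\in[0,1]$. Then $\Pr(X\in A,Y\in B)$ is non-decreasing in $a$ for all closed symmetric convex sets $A,B$.

Fix a site $i$, and condition on the disorder not attached to it. Split the partition function as $Z_++Z_-$ according to the sign of $\sigma_i\tau_i$. Summing over site $i$ shows that $Z_+$ and $Z_-$ are non-negative combinations of, respectively,

$$
\cosh\Big(2\beta\sum_{j\ne i}J_{ij}u_j+2\theta_i\Big)\qquad\text{and}\qquad\cosh\Big(2\beta b\sum_{j\ne i}J'_{ij}v_j\Big).
$$

They are thus even convex functions of $X=(J_{i\cdot},\theta_i)$ and of $Y=J'_{i\cdot}$. Integrating over level sets, $\mathbb E[e^{-xZ_+}e^{-xZ_-}]$ is non-decreasing in $a$ for each $x>0$. The identity

$$
\log(Z_++Z_-)=\int_0^\infty\big(e^{-x}-e^{-xZ_+}e^{-xZ_-}\big)\frac{dx}x
$$

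then shows that $F$ is non-increasing in $a$. Its left derivative at $a=1$, computed from (3), gives
$$\rho\sum_{j\ne i}\mathbb E\,U_{ij}V_{ij}\ge0.$$
Summing over $i$ yields the last assertion, and also $\rho\,\partial_\rho F\le0$, which proves the first inequality. ∎

## IV. Successive configurations

The case $\rho=0$ admits Guerra's interpolation [11]. Fix $c$. Let $p_\pm(s)$, $s\in[0,1]$, be continuous non-decreasing paths from $0$ to $S_\pm$. Let $z(s)\in[0,1]$ be a non-decreasing step function.

Take independent centred Gaussian processes $y_+,y_-$ with independent increments and variances $4\beta^2p_+(s)$ and $4\beta^2b^2p_-(s)$. Start from

$$
\log\sum_{\sigma,\tau=\pm1}\exp\big[u(y_+(1)+2\theta)+v\,y_-(1)+\ell\sigma\tau\big].
$$

Apply $X\mapsto z^{-1}\log\mathbb Ee^{zX}$ backwards over the steps of $z$, each time averaging the increments in that step. For $z=0$ this means an ordinary average. Finally average over $\theta$, and call the result $\Psi(\ell)$.

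**Lemma 2.** *One has $0\le\Psi''\le1$, and for every real $\ell$,*

$$
\frac1NF_{0,b}[c]\le\Psi(\ell)-\ell c-\beta^2\int_0^1z\,d\big(p_+^2+b^2p_-^2\big)+\frac KN. \tag{4}
$$

*Proof.* Use a Ruelle cascade with parameters $z$ and leaves $\alpha$ [15]. The values $z=0,1$ follow by continuity. Attach to the cascade independent copies $y^\alpha_{\pm,i}$ of the fields. Attach also a Gaussian field $x^\alpha$ with covariance $2\beta^2(p_+^2+b^2p_-^2)$, evaluated at the branching point of two leaves.

Let $H$ be the coupling term in $F_{0,b}$. Its covariance is $2\beta^2N(R_u^2+b^2R_v^2)+O(1)$, where $R_u,R_v$ are the overlaps of the $u$'s and $v$'s of two replicas. On configurations with the given $c$, interpolate with

$$
\sqrt t\,\big(H+\sqrt N x^\alpha\big)+\sqrt{1-t}\sum_i\big(u_iy^\alpha_{+,i}+v_iy^\alpha_{-,i}\big)+2\theta\cdot u .
$$

The self-overlaps equal $p_\pm(1)$, so the derivative of the free energy per site is

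$$
-\beta^2\,\mathbb E\big\langle(R_u-p_+)^2+b^2(R_v-p_-)^2\big\rangle+O(1/N).
$$

At $t=1$, the field $x^\alpha$ contributes $\beta^2\int z\,d(p_+^2+b^2p_-^2)$. At $t=0$, inserting $e^{\ell(\sigma\cdot\tau-Nc)}$ and dropping the constraint gives the upper bound $\Psi(\ell)-\ell c$. In the cascade representation, $\Psi''$ is the mean variance of $\sigma\tau=\pm1$. ∎

**Proposition 3.**

*(a) There is a continuous function $I\ge0$ on $[-1,1]$, strictly positive outside $[q_-,q_+]$, such that $F_{0,1}[c]\le N(2P-I(c))+K$.*

*(b) For every $s\in\mathcal S$ and $\epsilon>0$, $\ \liminf_NN^{-1}F_{1,1}[\,|c-s|<\epsilon\,]\ge2P$.*

*Proof of (a).* Write $c=\varsigma r$, with $r=|c|$ and $\varsigma=\pm1$. Following the two-replica construction [10–12], choose

$$
p_\pm(s)=\tfrac12\big(s\pm\varsigma\min(s,r)\big),\qquad z=\zeta/2\ \text{ on }[0,r),\qquad z=\zeta\ \text{ on }[r,1]. \tag{5}
$$

We use step approximations of $\zeta$ and pass to the limit. The last integral in (4), with its prefactor, becomes $\beta^2\int s\zeta\,ds$.

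The fields acting on $\sigma$ and $\tau$ are $\theta+(y_+\pm y_-)/2$. Their increments agree up to the sign $\varsigma$ before $r$, and are independent afterwards. Let $\Theta(s,y)$ solve (2) on $[0,r]$, with $\zeta/2$ in place of $\zeta$ and with

$$
\Theta(r,y)=\Phi(r,\theta+y)+\Phi(r,\theta+\varsigma y).
$$

Let $dY=\frac12\beta^2\zeta\,\Theta_y\,ds+\beta\,dB$, with $Y_0=0$. The recursion and its derivative in $\ell$ give

$$
\Psi(0)=\mathbb E\Theta(0,0),\qquad\Psi'(0)=G(c):=\mathbb E\big[\Phi_x(r,\theta+Y_r)\,\Phi_x(r,\theta+\varsigma Y_r)\big].
$$

Taking $\ell=c-G(c)$ and using $\Psi''\le1$ proves the bound with the continuous function

$$
I(c)=2\,\mathbb E\Phi(0,\theta)-\mathbb E\Theta(0,0)+\tfrac12\big(G(c)-c\big)^2 .
$$

It remains to determine its sign.

*Case $c\ge0$.* Here $\Theta(s,y)=2\Phi(s,\theta+y)$, so $I(c)=\frac12(\Gamma(c)-c)^2$. We show that $\Gamma(c)<c$ for $c>q_+$.

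The measure $e^{-\zeta(s)\Phi(s,x)}\Pr(X_s\in dx)$ is even and log-concave. Indeed, for a step function $\zeta$ it evolves by Gaussian convolution between jumps. At a jump it is multiplied by a negative power of $e^{\Phi}$. Both operations preserve the property, which holds initially and passes to weak limits. Using approximations equal to one on $[q_+,1]$, we conclude that $\nu(dx)=\Pr(X_{q_+}\in dx)/\cosh x$ is even and log-concave.

Consequently $g(y)=\int\operatorname{sech}^3(x+y)\,\nu(dx)$ is even and log-concave, and is maximal at $y=0$. Beyond $q_+$ one has $\Phi_x=\tanh x$, and $X$ is the $\cosh$-transform of Brownian motion. By (P2), for $t>0$,

$$
\Gamma'(q_++t)=\beta^2e^{-\beta^2t/2}\,\mathbb E\,g(\beta B_t)\le e^{-\beta^2t/2}\,\Gamma'(q_+)<1 .
$$

Since $\Gamma(q_+)=q_+$, the claim follows. If $\kappa=0$, then $I$ is even and (a) is proved. Assume from now on that $\kappa>0$.

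*Case $-q_-\le c<q_-$.* Since $\zeta=0$ below $q_-$, we have $\mathbb E\Theta(0,0)=2\mathbb E\Phi(0,\theta)$ and
$$G(c)=\mathbb E\,\Phi_x(q_-,x_1)\Phi_x(q_-,x_2).$$
Here $x_1,x_2$ are centred Gaussians with variances $\kappa^2+\beta^2q_-$ and covariance $\kappa^2+\beta^2c$. For $|c|<q_-$ the pair is non-degenerate, and $\Phi_{xx}$ is not constant. The Cauchy–Schwarz inequality is therefore strict:

$$
G'(c)=\beta^2\,\mathbb E\,\Phi_{xx}(q_-,x_1)\Phi_{xx}(q_-,x_2)<\Gamma'(q_-)\le1 .
$$

As $G(q_-)=q_-$, we obtain $G(c)>c$.

*Case $c<-q_-$.* We argue as in [12]. The function $T(s,y)=\Phi(s,\theta+y)+\Phi(s,\theta-y)$ satisfies

$$
T_s+\frac{\beta^2}2\Big(T_{yy}+\frac\zeta2T_y^2\Big)=-\frac{\beta^2\zeta}4D^2,\qquad D=\Phi_x(s,y+\theta)-\Phi_x(s,y-\theta).
$$

Subtract the equation for $\Theta$. The Feynman–Kac formula expresses $T(0,0)-\Theta(0,0)$ as the mean of $\int_0^r\frac14\beta^2\zeta D^2\,ds$ along a diffusion with bounded drift. This is positive, because $\zeta>0$ on $(q_-,r]$ and $D\ne0$ when $\theta\ne0$. Since $T(0,0)=2\Phi(0,\theta)$, we have $I(c)>0$. ∎

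*Proof of (b).* This is a known type of statement [18], and we include the argument. Add to the SK Hamiltonian independent $2p$-spin terms with amplitudes $\delta2^{-p}$, $p\ge2$. By (P3), the law of $|R|$ converges to the perturbed Parisi measure. By uniqueness and continuity, that measure tends to $\mu$ as $\delta\to0$.

For small $\delta$, the event $\big||R|-|s|\big|<\epsilon$ thus has mean probability bounded away from zero for large $N$. By concentration, restricting two replicas to it changes their mean log-partition function by $o(N)$. Removing the perturbation changes the restricted and unrestricted quantities by at most $K\delta^2N$. Letting $\delta\to0$ proves (b) with $|c|,|s|$ in place of $c,s$.

If $\kappa=0$, the two signs contribute equally. If $\kappa>0$, we may take $\epsilon<q_-$. The window around $-s$ then has strictly smaller free energy by (a) and Proposition 1, so the window around $s$ attains the bound. ∎

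## V. Longer time differences

Let $\xi(t)=\sigma(t)-\tanh h(t)$. Given the past, its components are independent, bounded and centred. The overlap $Q_L=\xi(0)\cdot\sigma(L)/N$ measures the response of the spins to their own noise $L$ steps earlier. We show that it is small for odd $L$, even when the stationary state is glassy.

**Proposition 4.** *Fix $\beta_0$, $\kappa$ and an odd $L\ge1$. Uniformly in $\beta\le\beta_0$, $|\lambda|\le1$ and $N$,*

$$
\mathbb E\langle Q_L^2\rangle\le K\big(|\lambda|+N^{-1/2}\big)^{a_L},\qquad a_L=2^{-(L-1)/2}.
$$

*Proof.* We use induction on odd $L$. Remove site 1, and mark the stationary process of the remaining sites by primes. It is an instance of the model of size $N-1$, at inverse temperature $\beta\sqrt{(N-1)/N}\le\beta_0$.

Put $g_j=\beta J_{1j}$ and $x_t=\theta_1+g\cdot\sigma'(t)$. Let $\omega_{-1},\dots,\omega_L$ be the trajectory of site 1, and write $\pi(\omega|x)=e^{\omega x}/2\cosh x$. The full path law on the times $-1,\dots,L$ is the primed path law multiplied by

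$$
\mathcal D=\frac{e^{\omega_{-1}x_0+\omega_0x_{-1}+\lambda\omega_{-1}\omega_0}}{\mathcal Z(g)}\ \Lambda\ \prod_{t=1}^L\pi(\omega_t|x_{t-1}+\lambda\omega_{t-1}),
$$

where

$$
\Lambda=\prod_{t=1}^L\prod_{j\ge2}\frac{e^{g_j\omega_{t-1}\sigma'_j(t)}\cosh h'_j(t)}{\cosh\big(h'_j(t)+g_j\omega_{t-1}\big)},\qquad
\mathcal Z(g)=\Big\langle\sum_{a,a'=\pm1}e^{a(\theta_1+g\cdot\tilde\sigma)+a'(\theta_1+g\cdot\tilde\tau)+\lambda aa'}\Big\rangle'.
$$

The last average is over an independent stationary pair $(\tilde\sigma,\tilde\tau)$ of the primed system. Jensen's inequality gives $\mathcal Z\ge4$.

Fix the primed disorder and path, and consider

$$
\mathcal I=\mathbb E_{g,\theta_1}\sum_\omega\mathcal D\,\big[\omega_0-\tanh(x_{-1}+\lambda\omega_{-1})\big]\,\omega_L .
$$

All Gaussian linear forms below have bounded variance. The factors in $\mathcal I$ therefore have moments of every order, uniformly in the fixed data, and Hölder's inequality controls each of the following replacements.

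*Step 1.* Setting the explicit occurrences of $\lambda$ to zero costs $K|\lambda|$.

*Step 2.* Write $\Lambda=e^{g\cdot A-\Sigma}$, with $A=\sum_{r=1}^L\omega_{r-1}\xi'(r)$. Convexity of $\log\cosh$ gives $\Sigma\ge0$, and Taylor's formula gives

$$
\Sigma=\tfrac12\sum_{t,j}g_j^2\operatorname{sech}^2h'_j(t)+O\Big(\sum_j|g_j|^3\Big).
$$

At a cost $KN^{-1/2}$, we replace $\Sigma$ by $\frac{\beta^2}{2N}\sum_{t,j}\operatorname{sech}^2h_j'(t)$. This does not depend on $g$ or $\omega$.

*Step 3.* Absorb $e^{g\cdot A}$ by the Gaussian shift $g\mapsto g+\beta^2A/N$. This produces the bounded factor $e^{\beta^2|A|^2/2N}$ and changes the argument of $\mathcal Z$. It also shifts $x_t$, for $-1\le t\le L-1$, by

$$
\frac{\beta^2}N\sum_{r=1}^L\omega_{r-1}\,\xi'(r)\cdot\sigma'(t). \tag{6}
$$

*Step 4.* Discard the following overlaps:

1. the terms $\xi'(r)\cdot\xi'(t)/N$, $r\ne t$, in $|A|^2/N$;
2. the terms $\xi'(r)\cdot\tilde\sigma/N$ and $\xi'(r)\cdot\tilde\tau/N$ in $\mathcal Z$;
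3. the terms of (6) with $r>t$;
4. the terms of (6) with $t-r$ positive and odd.

All these overlaps are bounded. The cost is at most $K$ times the sum of their absolute values, averaged over $(\tilde\sigma,\tilde\tau)$ for the second kind. The first three kinds have mean absolute value $O(N^{-1/2})$, by conditional independence of the components of $\xi'$. The fourth kind has $t-r\le L-2$ and is controlled by the induction hypothesis and stationarity. It is absent for $L=1$.

After these replacements, $x_{-1}$ and $x_0$ are unshifted. For $t\ge1$, the field acting on $\omega_t$ depends on $\omega$ only through $\omega_{t-2},\omega_{t-4},\dots$ with non-negative indices. The summand therefore factorizes into even and odd times, and $\omega_L$ belongs to the odd factor. Summing over $\omega_{L-1},\omega_{L-3},\dots,\omega_2$ leaves the even factor

$$
\sum_{\omega_0=\pm1}e^{\omega_0x_{-1}}(\omega_0-\tanh x_{-1})=0 .
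$$

Hence the average of $|\mathcal I|$ over the primed data is at most $K(|\lambda|+N^{-1/2})^{a_L}$.

Finally, exchangeability of sites gives $\mathbb E\langle Q_L^2\rangle=\mathbb E\langle Q_L\,\xi_1(0)\sigma_1(L)\rangle$. Delete site 1 from $Q_L$, including its contribution to the other fields. This changes $Q_L$ by at most $(2+\sum_j|g_j|)/N$, and leaves a function of the primed data bounded by 2. Thus
$$\mathbb E\langle Q_L^2\rangle\le2\,\mathbb E\langle|\mathcal I|\rangle'+KN^{-1/2},$$
which closes the induction. ∎

## VI. Results

Throughout this section, $\beta>0$ and $\kappa\ge0$ are arbitrary, and the process is stationary.

### A. Auto-covariance

**Theorem 1.** *For every fixed odd $L\ge1$,*

$$
\operatorname{Lim}_\pm\mathbb E\big\langle|c_L-q_\pm|\big\rangle=0,\qquad
\operatorname{Lim}_\pm C(L)=\begin{cases}\pm q_{\rm EA},&\kappa=0,\\[3pt]\tfrac12(q_\pm-\bar q),&\kappa>0.\end{cases}
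$$

*Proof.* Let $f_N=N^{-1}F_{-1,1}[e^{N\lambda c}]$. There are only $N+1$ values of $c$, so Propositions 1 and 3 give

$$
2P+\max_{s\in\mathcal S}\lambda s-o(1)\le f_N\le2P+\max_c\,[\lambda c-I(c)]+o(1). \tag{7}
$$

Take $\lambda>0$ and $\epsilon>0$. The values $c\le q_+-\epsilon$ contribute free energy at most $2P+\lambda(q_+-\epsilon)$. The values $c\ge q_++\epsilon$ contribute at most $2P+\lambda-\min_{c\ge q_++\epsilon}I(c)$. For small $\lambda$, both bounds are strictly below $2P+\lambda q_+$. By concentration, the mean probability of $|c-q_+|\ge\epsilon$ tends to zero. The same argument applies to $q_-$ when $\lambda<0$, which settles $L=1$.

By reversibility, given $(\sigma(t))_{t\ge-1}$, the components of $\sigma(-2)$ are independent with means $\tanh h_i(0)$. Therefore

$$
\frac{\sigma(-2)\cdot\sigma(L)}N=c_L-Q_L+O_{L^2}(N^{-1/2}).
$$

The left side has the law of $c_{L+2}$. Proposition 4 and induction give the first assertion for every odd $L$.

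If $\kappa=0$, spin reversal gives $m_i=0$, and the second assertion follows. Suppose $\kappa>0$. The function $f_N$ is convex in $\kappa$ and in $\beta$, and is 1-Lipschitz in $\lambda$. At $\lambda=0$ it converges to $2P$ by (7), and $P$ is differentiable by (P3). Comparing difference quotients yields

$$
\operatorname{Lim}_\pm\partial_\kappa f_N=2\kappa(1-\bar q),\qquad\operatorname{Lim}_\pm\partial_\beta f_N=\beta\Big(1-\int s^2d\mu\Big). \tag{8}
$$

The second relation also holds at $\kappa=0$. Since $m_i=\langle u_i\rangle$, integration by parts gives

$$
\partial_\kappa f_N=2\kappa\Big(1+\mathbb E\langle c\rangle-\frac2N\sum_i\mathbb Em_i^2\Big).
$$

Hence $\operatorname{Lim}_\pm N^{-1}\sum_i\mathbb Em_i^2=(q_\pm+\bar q)/2$. Subtracting this from $q_\pm$ completes the proof. ∎

The two limits of $C(L)$ vanish when $\mu$ is a point mass. Otherwise they are non-zero and have opposite signs. In zero field the second case is the region $\beta>1$. In a Gaussian field it is the region where the de Almeida–Thouless stability condition fails [17]. There, the limit for $\lambda\downarrow0$ is half the difference between the equilibrium susceptibility $1-\bar q$ and the single-state susceptibility $1-q_{\rm EA}$.

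The discontinuity reflects a degeneracy at $\lambda=0$. By Propositions 1 and 3, at that point

$$
\frac1N\,\mathbb E\log\big\langle\mathbf 1_{\{|c-s|<\epsilon\}}\big\rangle\longrightarrow0\qquad(s\in\mathcal S,\ \epsilon>0),
$$

while closed sets outside $[q_-,q_+]$ have exponentially small probability. For $\kappa=0$ and $\beta>1$, Lopatto has proved that $\operatorname{supp}\mu=[0,q_{\rm EA}]$ [19]. The large-deviation cost of the one-step overlap then vanishes exactly on $[-q_{\rm EA},q_{\rm EA}]$.

### B. Two-site correlations

Let $\|\cdot\|$ denote the Frobenius norm.

**Theorem 2.** *One has*

$$
\operatorname{Lim}_\pm\frac{\mathbb E\|M(0)\|^2}{N^2}=\frac12\Big(q_\pm^2+\int s^2d\mu\Big). \tag{9}
$$

*For every fixed $L\ge1$, even or odd,*

$$
\operatorname{Lim}_+\frac{\mathbb E\|M(L)-M(0)\|^2}{N^2}=0,\qquad\text{and, if }\kappa=0,\qquad\operatorname{Lim}_-\frac{\mathbb E\|M(L)-(-1)^LM(0)\|^2}{N^2}=0. \tag{10}
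$$

*Proof.* Reversibility gives $M(0)=U+V$ and $M(1)=U-V$. By Proposition 1,
$$\mathbb E\|M(0)\|^2-\mathbb E\|M(1)\|^2=4\,\mathbb E\operatorname{tr}UV\in[0,N].$$
Integration by parts gives

$$
\partial_\beta f_N=\beta\Big(1+\mathbb E\langle c^2\rangle-\frac{2\,\mathbb E\|M(1)\|^2}{N^2}\Big)+O(1/N).
$$

Equation (9) now follows from (8) and Theorem 1.

The transition operator is self-adjoint, and $0\le1-x^L\le L(1-x)$ on $[-1,1]$. Hence $0\preceq M(0)-M(L)\preceq2LV$. For the first part of (10) it thus suffices to show that $\operatorname{Lim}_+N^{-2}\mathbb E\|V\|^2=0$.

Put $S=(1-q_+)/2$, fix $\epsilon<1-q_+$, and define the convex function

$$
\varphi_N(b)=N^{-1}F_{-1,b}\big[e^{N\lambda c}\mathbf 1_{\{|c-q_+|<\epsilon\}}\big].
$$

For small $\lambda>0$, the restriction changes $N^{-2}\mathbb E\|V\|^2$ at $b=1$ by $o(1)$, as the proof of Theorem 1 shows. Propositions 1 and 3(b) give $\varphi_N(1)\ge2P-\lambda-o(1)$.

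For an upper bound, apply Lemma 2 with $(p_+,p_-,z)=(s,0,\zeta/2)$ on $[0,q_+)$, followed by one step with $z=1$ that ends at $(S_+,S_-)$. This step adds
$$2\beta^2\big[(S_+-q_+)u^2+b^2S_-v^2\big]$$
to the single-site exponent. The added term is affine in $\sigma\tau$, and we choose $\ell$ to cancel its linear part.

The right side of (4) is then a constant plus $\beta^2[(S_+-q_+)^2+b^2S_-^2]$. At $c=q_+$ and $b=1$ the choice coincides with (5) at $\ell=0$, where the value is $2P$. Consequently

$$
\varphi_N(b)\le2P-\beta^2(1-b^2)S^2+K\epsilon+\lambda+o(1).
$$

Integration by parts and the last assertion of Proposition 1 give

$$
\varphi_N'(1)=2\beta^2\big(S^2-N^{-2}\mathbb E\|V\|^2\big)+O(\epsilon)+o(1).
$$

Combining these estimates with $\varphi_N'(1)\ge[\varphi_N(1)-\varphi_N(b)]/(1-b)$, we find for $b<1$

$$
\limsup_N\frac{2\,\mathbb E\|V\|^2}{N^2}\le(1-b)S^2+\frac{K(\epsilon+\lambda)}{1-b}.
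$$

Let $\lambda\downarrow0$, then $\epsilon\downarrow0$, then $b\uparrow1$. This proves the first part of (10). The second follows from the zero-field symmetry $(J,\lambda,\sigma(t))\mapsto(-J,-\lambda,(-1)^t\sigma(t))$. ∎

Under sequential updates, the left side of (9) would be $\int s^2d\mu$. In the glass phase, a vanishing positive self-coupling therefore gives parallel dynamics strictly stronger equal-time correlations, although the limiting free energy per layer is the same. In zero field, Eq. (10) shows that the macroscopic part of these correlations is static for $\lambda\downarrow0$ and changes sign at every step for $\lambda\uparrow0$.

## VII. Conclusion

We have determined the stationary odd-lag correlations of parallel dynamics, for symmetric Gaussian couplings and centred Gaussian fields, in the limit of vanishing self-coupling. The small auto-covariance seen in short runs is robust only in the replica symmetric phase. Elsewhere, any sufficiently small self-coupling selects an extreme overlap of the Parisi solution, and the limiting value is the same at every fixed odd lag.

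Three questions remain. At exactly $\lambda=0$ in the glass phase, the typical overlap is decided by subextensive terms, which our bounds do not resolve. A uniform external field is not covered, because Proposition 1 requires centred Gaussian variables. Finally, our results concern the stationary state and give no estimate of the time needed to reach it from a random start.
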